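\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\sl From the Ding--Song--Sun inequality to modified logarithmic Sobolev
inequalities for $\varphi^4$ measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

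\begin{abstract}
We prove a modified logarithmic Sobolev inequality for a class of lattice ferromagnets
satisfying the Ding--Song--Sun correlation inequality, which includes the $\ph^4$
measures. No convexity is required. The cost is computed from the two-point function and
from the magnetization in a constant field.

For the renormalized $\ph^4_2$ and $\ph^4_3$ measures on even tori with bounded
susceptibility, the cost is at most a multiple of the Legendre transform of the classical
action, uniformly in the lattice spacing and the volume. This strengthens the logarithmic
Sobolev inequality of Bauerschmidt and Dagallier, and gives $e^{-c\rho^4}$ concentration
for all $L^4$-Lipschitz observables. On $\Z^d$ with $d\ge5$, for each $1<q<4/3$ and small
enough coupling, we obtain an inequality with exponent $q$ at small gradients. It is
uniform in the volume and the boundary condition, up to and including the critical point.

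\begin{center}{\bf R\'esum\'e}\end{center}

Nous \'etablissons une in\'egalit\'e de Sobolev logarithmique modifi\'ee pour une classe
de mod\`eles ferromagn\'etiques v\'erifiant l'in\'egalit\'e de Ding--Song--Sun. Elle
s'applique aux mesures $\ph^4_2$ et $\ph^4_3$ de susceptibilit\'e born\'ee sur des tores
pairs, uniform\'ement en la maille et le volume. En dimension $d\ge5$ et \`a faible
couplage, elle s'applique jusqu'au point critique inclus.
\end{abstract}

\section{Introduction}

The Ding--Song--Sun inequality says that a ferromagnet responds most strongly to a change
of the external field when the change is centred at zero. Let $m(h)$ be the vector of mean
spins of a ferromagnetic Ising model in the field $h$. By \cite[Theorem~1.1]{DSS}, for all
fields $h$ and $k\ge0$ we have, coordinate by coordinate,
\begin{equation}\label{dss0}
m(h+k)-m(h-k)\le 2m(k).
\end{equation}

An inequality of the same form had appeared earlier in another subject. Following Bobkov
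and Ledoux \cite{BL}, Gentil \cite{G} derives modified logarithmic Sobolev inequalities
from the Pr\'ekopa--Leindler inequality. He considers $d\mu=e^{-U}dx$ on the line, where
$U$ is even and $U''$ is positive, increasing on $[0,\infty)$ and unbounded. In the proof
of his Lemma~3.2 he obtains \eqref{dss0} for $m=(U^*)'$, where $U^*$ is the Legendre
transform of $U$. Under a growth condition he deduces that
\begin{equation}\label{gentil}
\Ent_\mu(e^g):=\int e^g\log\frac{e^g}{\int e^gd\mu}\,d\mu\le\int H(g')\,e^gd\mu,
\end{equation}
where $H$ is quadratic near $0$ and is a multiple of $U^*(\cdot/2)$ at infinity. A quartic
potential gives $H(s)\approx\min(s^2,|s|^{4/3})$. Such an inequality is stronger than the
logarithmic Sobolev inequality, and it reflects the true tails of the measure. We refer to
\cite{GGM,BK} for related results.

It is natural to ask whether \eqref{gentil} survives when many quartic variables interact.
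The basic examples are the $\ph^4$ measures, and convexity is of little help for them.
Their single-site potential is a double well whose quadratic coefficient diverges in the
continuum limit, and at a critical point their correlations have infinite range. The two
closest results are the following.
\begin{itemize}
\item (Theorem~1.1 of \cite{BD}) The renormalized $\ph^4_2$ and $\ph^4_3$ measures satisfy
the logarithmic Sobolev inequality
\begin{equation}\label{bd}
\Ent_\mu(e^g)\le C\int\|\nabla g\|_2^2\,e^gd\mu
\end{equation}
uniformly in the lattice spacing and the volume, as long as the susceptibility is bounded.
The proof uses the derivative of \eqref{dss0} at $k=0$.
\item (\cite{HS}) Under the $\ph^4_3$ measure on the torus, $\exp(c(f,\ph)^4)$ is
integrable for a smooth test function $f$ and small $c>0$.
\end{itemize}
The first result concerns all observables but gives only Gaussian behaviour, and it
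degenerates at the critical point. The second gives quartic tails, for linear observables.

Our main result, Theorem~\ref{main}, uses \eqref{dss0} in its full nonlinear form. It gives
a modified logarithmic Sobolev inequality with an explicit cost, with no assumption on the
temperature. It has two applications.

The first concerns the continuum models. Take $d\in\{2,3\}$, any coupling constant, and a
torus of side $L\ge1$ with an even number of sites per side. If the susceptibility is
bounded, then (Theorem~\ref{cont})
\begin{equation}\label{i1}
\Ent_\mu(e^g)\le C\int\A^*(|\nabla g|)\,e^gd\mu,
\qquad \A(w)=\tfrac12\big(w,(1-\Delta)w\big)+\tfrac14\|w\|_4^4,
\end{equation}
uniformly in the lattice spacing, the volume and the external field. Here $|\nabla g|$ is
the pointwise absolute value of the $L^2$ gradient. So, as in \eqref{gentil}, the cost is
the Legendre transform of the potential. The potential in question is the classical action,
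from which the divergent counterterms are absent. Inequality \eqref{i1} contains
\eqref{bd}, and it extends quartic tails to all $L^4$-Lipschitz observables.

The second application concerns the critical point. Let $d\ge5$ and $1<q<4/3$. If the
coupling constant is small enough, the $\ph^4$ model on $\Z^d$ satisfies
(Theorem~\ref{crit})
\begin{equation}\label{i2}
\Ent_\mu(e^g)\le C\int\sum_x\big(|\partial_xg|^q+|\partial_xg|^{4/3}\big)e^gd\mu
\end{equation}
in every finite volume and with every boundary condition. The constant $C$ is the same
throughout the high temperature phase \emph{and at the critical point}, where the
susceptibility diverges and no uniform Poincar\'e inequality holds. An exponent $q>4/3$ is
impossible on tori (Remark~\ref{sharp}). We do not reach $q=4/3$, and we do not treat
strong coupling at the critical point.

As a consequence of \eqref{i2}, at small coupling the critical Langevin dynamics relaxes
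from every initial condition with exponents close to the mean-field ones
(Corollary~\ref{dyn}). For the critical Ising model in dimension $d\ge5$, a logarithmic
Sobolev constant that is polynomial in the volume is obtained in \cite{BD2}, and
polynomial relaxation is studied in \cite{Hu}. We know of no earlier inequality of type
\eqref{i2} at a critical point.

The proof decomposes the entropy along Eldan's stochastic localization \cite{Eldan}, that
is, along the Polchinski flow as in \cite{BB,BD}. The entropy is then the energy of a drift
$u_t$ (see \cite{Lehec}), which is usually bounded linearly in terms of $\nabla g$. The new
step is Lemma~\ref{excess}. It shows that the part of $u_t$ above a threshold, read off the
magnetization curve, carries at most half of the energy. The linear bound is therefore
needed only for a truncated drift, and the truncation produces the subquadratic cost.

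\medskip
Section~\ref{s2} contains the main theorem and its proof, followed by some remarks and the
case of power-like costs. In Section~\ref{s3} we first bound the magnetization of the
$\ph^4$ model, and then prove \eqref{i1} and \eqref{i2} with their consequences.

\section{Inequality for ferromagnetic measures}\label{s2}

\subsection{The main theorem}

Let $\Lambda=(\e\Z/L\Z)^d$ and $(\Delta v)_x=\e^{-2}\sum_{y\sim x}(v_y-v_x)$. On
$\R^\Lambda$ we use
\[
(v,w)=\e^d\sum_xv_xw_x,\qquad \|v\|_p^p=\e^d\sum_x|v_x|^p,\qquad\|v\|=\|v\|_2 .
\]
Gradients of functions of the field are taken for this scalar product. Absolute values,
positive parts and inequalities between vectors are understood coordinatewise. For
$\Omega\subset\Lambda$ we identify $\R^\Omega$ with the vectors that vanish outside
$\Omega$.

We assume that the single-site potential satisfies
\begin{itemize}
\item[(U)] $U$ is even and $\mathcal C^2$; on $[0,\infty)$, $U''$ is nondecreasing and
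tends to infinity at most polynomially.
\end{itemize}
The sign of $U''(0)$ is arbitrary. Put
$V(\ph)=\frac12(\ph,-\Delta\ph)+\e^d\sum_xU(\ph_x)$. For $t\ge0$ and $h\in\R^\Omega$,
consider the probability measure on $\R^\Omega$
\[
\mu^\Omega_{t,h}(d\ph)\propto\exp\Big(-V(\ph)-\frac t2\|\ph\|^2+(h,\ph)\Big)d\ph .
\]
We denote its mean by $m^\Omega_t(h)$ and its covariance operator by $\Sigma^\Omega_t(h)$,
which is the derivative of $m^\Omega_t$ at $h$. A boundary condition outside $\Omega$ is a
special case of a field $h$.

We use three classical correlation inequalities; see \cite{EMN,FFS}.
\begin{itemize}
\item (FKG) The entries of $\Sigma^\Omega_t(h)$ are nonnegative.
\item (Griffiths) For $h\ge0$, the vector $m^\Omega_t(h)$ and the entries of
$\Sigma^\Omega_t(0)$ are nonnegative, nonincreasing in $t$ and nondecreasing in $\Omega$.
\item (GHS) On the set $h\ge0$, the entries of $\Sigma^\Omega_t(h)$ are nonincreasing in
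$h$.
\end{itemize}
They remain true when the mass $t$ depends on the site. Our second assumption is
\begin{itemize}
\item[(DSS)] $m^\Omega_t(h+k)-m^\Omega_t(h-k)\le2m^\Omega_t(k)$ for all $\Omega$, $t$, $h$
and all $k\ge0$.
\end{itemize}
It holds for $U(s)=\frac\la4s^4+\frac r2s^2$ with $\la>0$ and $r\in\R$. Indeed these
measures are limits of block spins of ferromagnetic Ising models, with convergence of the
means in every field \cite{SG}, so that \eqref{dss0} passes to the limit. The extension of
the Ding--Song--Sun inequality to the Ellis--Monroe--Newman class is the subject of
\cite{ABBD,Ho}. Our applications use only the quartic case.

The cost will be built from quantities on the whole torus. Let $S_t=\Sigma^\Lambda_t(0)$ be
the two-point function. Define the susceptibility $\chi_t$ and the magnetization $M_t$ by
\[
S_t\one=\chi_t\one,\qquad m_t^\Lambda(a\one)=M_t(a)\one ,
\]
and write $\chi=\chi_0$ and $M=M_0$. By GHS, $M_t$ is concave on $[0,\infty)$, and
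$M_t(a)\le a\chi_t$. The $S_t$ are commuting convolution operators. For fixed $\Lambda$,
Laplace's method gives $S_t=t^{-1}\mathrm{Id}+O(t^{-2})$, so we may define
\begin{equation}\label{J}
J_t=\lim_{T\to\infty}\frac1T\exp\Big(\int_t^TS_s\,ds\Big),\qquad
j_t=\lim_{T\to\infty}\frac1T\exp\Big(\int_t^T\chi_s\,ds\Big).
\end{equation}
Thus $J_t$ is a convolution with a nonnegative kernel of total mass $j_t$. Finally, for
$k>0$ let $\psi_k$ be Huber's function,
\[
\psi_k(s)=s^2-(|s|-k)_+^2,\qquad \Psi_k(v)=\e^d\sum_x\psi_k(v_x).
\]
It is convex, even, nondecreasing on $[0,\infty)$, and satisfies
$\psi_k(s)\le\min(s^2,2k|s|)$ and $\psi_k(2s)\le4\psi_k(s)$.

\begin{thm}\label{main}
Assume {\rm(U)} and {\rm(DSS)}. Let $t\mapsto b_t>0$ be a measurable function such that
\begin{equation}\label{adm}
M(16\,t\,b_t)\le b_t\qquad\text{for all }t>0,
\end{equation}
and define
\[
\HH(\theta)=\int_0^\infty\Psi_{2b_t}(J_t\theta)\,dt,\qquad\theta\in\R^\Lambda .
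\]
Then for every $\Omega\subset\Lambda$, every $h\in\R^\Omega$ and every bounded Lipschitz
function $g$ on $\R^\Omega$, the measure $\mu=\mu^\Omega_{0,h}$ satisfies
\begin{equation}\label{mlsi}
\Ent_\mu(e^g)\le\int\HH(|\nabla g|)\,e^gd\mu .
\end{equation}
\end{thm}

We begin with a bound on the Laplace transform which is uniform in the field.

\begin{lem}\label{laplace}
Let $s,b>0$ satisfy $M(sb)\le b$. For all $\Omega$, $t\ge0$ and $h,\theta\in\R^\Omega$,
\[
\log\int e^{(\theta,\ph-m^\Omega_t(h))}\,d\mu^\Omega_{t,h}
\le2b\|\theta\|_1+\frac{\|\theta\|^2}{2s}.
\]
\end{lem}

\begin{proof}
Let $v\in\R^\Omega$. Both $h$ and $h+v$ lie between the fields $h+v/2\pm|v|/2$. By FKG and
(DSS),
\[
|m^\Omega_t(h+v)-m^\Omega_t(h)|\le2m^\Omega_t(|v|/2).
\]
Put $a=sb$ and $K=\Sigma_0^\Lambda(a\one)$. By Griffiths, FKG and GHS, the right-hand side
is at most
\[
2m_0^\Lambda(a\one+|v|/2)\le2M(a)\one+K|v|\le2b\one+K|v| .
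\]
The operator $K$ is symmetric with nonnegative entries, so its norm equals its row sum
$M'(a)\le M(a)/a\le1/s$. The logarithm in the statement equals
$\int_0^1(\theta,m^\Omega_t(h+z\theta)-m^\Omega_t(h))\,dz$. It is therefore at most
$2b\|\theta\|_1+\frac12(|\theta|,K|\theta|)$.
\end{proof}

We now fix $\Omega$, $h$ and $g$, with $\int e^gd\mu=1$. Under a probability $\mathbb P$,
let $Y$ have law $\mu$, and let $W$ be an independent standard Brownian motion in the
Euclidean space $\R^\Omega$. Put $y_t=tY+W_t$, and let $(\F_t)$ be the filtration of $y$.
Let $\mathbb Q=e^{g(Y)}\mathbb P$. We write $\E$ for the expectation under $\mathbb Q$.

By Bayes' formula, the $\mathbb P$-law of $Y$ given $\F_t$ is $\mu^\Omega_{t,h+y_t}$. Call
$m_t$ its mean and $\Sigma_t$ its covariance, and set
\[
N_t=\E_{\mathbb P}[e^{g(Y)}\mid\F_t],\qquad u_t=\E[Y\mid\F_t]-m_t .
\]
Differentiating (DSS) at $k=0$ and using FKG and Griffiths, we get
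\begin{equation}\label{dom}
0\le\Sigma_t\le S_t\le S_0\qquad\text{entrywise.}
\end{equation}
Since $N_tu_t$ is the conditional $\mathbb P$-covariance of $e^{g(Y)}$ and $Y$, and $g$ is
bounded, the process $u$ is bounded.

The innovation $\bar W_t=y_t-\int_0^t\E[Y\mid\F_s]\,ds$ is a $\mathbb Q$-Brownian motion.
The filtering equations \cite[Chapter~8]{LS} read
\begin{equation}\label{filter}
dm_t=\Sigma_tu_t\,dt+\Sigma_t\,d\bar W_t,\qquad
d\log N_t=\tfrac12\|u_t\|^2dt+(u_t,d\bar W_t).
\end{equation}
Since $y_t/t\to Y$, we have $\log N_t\to g(Y)$ boundedly. Hence
\begin{equation}\label{energy}
\Ent_\mu(e^g)=\frac12\int_0^\infty\E\|u_t\|^2dt<\infty .
\end{equation}

The next lemma is a coordinatewise form of the gradient estimate behind \cite{BB,BD}.

\begin{lem}\label{linear}
For every $t\ge0$, almost surely $|u_t|\le J_t\,\E[\,|\nabla g(Y)|\mid\F_t]$.
\end{lem}

\begin{proof}
The process $\E[Y\mid\F_s]$ is a $\mathbb Q$-martingale. So \eqref{filter} gives, for
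$s\le T$,
\[
u_s=\E\Big[u_T+\int_s^T\Sigma_zu_z\,dz\Bigm|\F_s\Big].
\]
For $t\le s\le T$ let $f(s)=\E[\,|u_s|\mid\F_t]$. By \eqref{dom},
$f(s)\le f(T)+\int_s^TS_zf(z)\,dz$. The $S_z$ commute and have nonnegative entries, so
iteration yields
\begin{equation}\label{gron}
|u_t|\le\exp\Big(\int_t^TS_z\,dz\Big)\,\E[\,|u_T|\mid\F_t].
\end{equation}
Integration by parts in the two conditional laws of $Y$ gives
\[
\E_{\mathbb P}[\nabla V(Y)+TY\mid\F_T]=h+y_T=\E[\nabla V(Y)-\nabla g(Y)+TY\mid\F_T].
\]
Therefore
\[
Tu_T=\E[\nabla g(Y)-\nabla V(Y)\mid\F_T]+\E_{\mathbb P}[\nabla V(Y)\mid\F_T].
\]
The density of $\mathbb Q$ is bounded above and below. By martingale convergence,
$Tu_T\to\nabla g(Y)$ in $L^1$. Let $T\to\infty$ in \eqref{gron}.
\end{proof}

The last lemma controls the large values of the drift. It uses no information on the
susceptibility.

\begin{lem}\label{excess}
Under \eqref{adm},
\[
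\int_0^\infty\E\big\|(|u_t|-2b_t)_+\big\|^2dt\le\frac12\int_0^\infty\E\|u_t\|^2dt .
\]
\end{lem}

\begin{proof}
Fix $t>0$ and put $T=9t$, $s=16t$, $b=b_t$. By the martingale property,
\begin{equation}\label{split}
u_t=\E[u_T\mid\F_t]+v,\qquad\text{where }v=\E[m_T-m_t\mid\F_t].
\end{equation}
Let $\theta$ be a bounded $\F_t$-measurable vector. Conditionally on $\F_t$, the density of
$\mathbb Q$ with respect to $\mathbb P$ on $\F_T$ is $N_T/N_t$. The entropy inequality
gives
\[
(\theta,v)\le\E\Big[\log\frac{N_T}{N_t}\Bigm|\F_t\Big]
+\log\E_{\mathbb P}\big[e^{(\theta,m_T-m_t)}\bigm|\F_t\big].
\]
The first term is computed by \eqref{filter}. In the second, Jensen's inequality lets us
replace $m_T=\E_{\mathbb P}[Y\mid\F_T]$ by $Y$, and then Lemma~\ref{laplace} applies. Thus
\[
(\theta,v)\le\frac12\E\Big[\int_t^T\|u_z\|^2dz\Bigm|\F_t\Big]
+2b\|\theta\|_1+\frac{\|\theta\|^2}{2s}.
\]
Choose $\theta=s\,\mathrm{sign}(v)(|v|-2b)_+$ and write $I(z)=\E\|u_z\|^2$. We obtain
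\[
\E\big\|(|v|-2b)_+\big\|^2\le\frac1{16t}\int_t^{9t}I(z)\,dz .
\]
By \eqref{split}, $(|u_t|-2b)_+\le|\E[u_T\mid\F_t]|+(|v|-2b)_+$. Moreover
\[
\int_0^\infty I(9t)\,dt=\frac19\int_0^\infty I,\qquad
\int_0^\infty\frac{dt}{16t}\int_t^{9t}I(z)\,dz=\frac{\log9}{16}\int_0^\infty I .
\]
We conclude with Minkowski's inequality, since
$\big(\frac13+\frac14\sqrt{\log9}\big)^2<\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We have $\|u_t\|^2=\Psi_{2b_t}(u_t)+\|(|u_t|-2b_t)_+\|^2$. So \eqref{energy} and
Lemma~\ref{excess} give
\[
2\,\Ent_\mu(e^g)\le\int_0^\infty\E\,\Psi_{2b_t}(u_t)\,dt+\Ent_\mu(e^g).
\]
By Lemma~\ref{linear} and Jensen's inequality,
$\E\,\Psi_{2b_t}(u_t)\le\E\,\Psi_{2b_t}(J_t|\nabla g(Y)|)$. Under $\mathbb Q$ the law of
$Y$ is $e^g\mu$, and \eqref{mlsi} follows.
\end{proof}

\subsection{Remarks and examples}

The operator $J_t/j_t$ is a convolution with a probability kernel. By Jensen's inequality,
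for every $\theta\in\R^\Lambda$,
\begin{equation}\label{local}
\HH(\theta)\le\e^d\sum_x\int_0^\infty\min\big(j_t^2\theta_x^2,\;4b_tj_t|\theta_x|\big)\,dt .
\end{equation}

\begin{rem}
If we keep only the first term of the minimum, we get a logarithmic Sobolev inequality with
constant $\int_0^\infty j_t^2dt$. Up to a factor $2$, this is the criterion of
\cite[Theorem~2.1]{BD}. The second term helps in two ways. It lowers the cost of large
gradients, and it can keep \eqref{local} bounded when $\int j_t^2dt$ diverges with the
volume.
\end{rem}

We shall evaluate \eqref{local} with the following identity, which comes from a change of
scale. If $\frac12<D<1+\alpha$ and $\alpha>0$, then for $s\ge0$
\begin{equation}\label{scal}
\int_0^\infty\min\big(s^2t^{-2D},\,s\,t^{\alpha-D}\big)\,dt
=c(\alpha,D)\,s^{(1+2\alpha)/(D+\alpha)},\qquad c(\alpha,D)<\infty .
\end{equation}
Set
\begin{equation}\label{kappa}
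\kappa=\exp\int_0^\infty\Big(\chi_t-\frac1{1+t}\Big)_+dt,
\qquad\text{so that}\qquad j_t\le\frac\kappa{1+t}.
\end{equation}
The next corollary gives a cost with the same shape as in \eqref{gentil}, for potentials
that grow like $|s|^p$.

\begin{cor}\label{power}
Let $p>2$ and $1/p+1/q=1$. Assume that \eqref{adm} holds with
$b_t=c_0(1+t)^{1/(p-2)}$. Then, for all $\theta\in\R^\Lambda$,
\[
\HH(\theta)\le C\,\e^d\sum_x\min\big(\theta_x^2,|\theta_x|^q\big),
\]
where $C$ depends only on $p$, $c_0$ and an upper bound for $\kappa$.
\end{cor}

\begin{proof}
Insert \eqref{kappa} in \eqref{local}. The first term of the minimum gives the bound
$\kappa^2\theta_x^2$. Taking $1+t$ as the variable and using \eqref{scal} with $D=1$ and
$\alpha=1/(p-2)$, we get the bound $C|\theta_x|^q$.
\end{proof}

\begin{rem}
We recall Herbst's argument. Let $F$ be Lipschitz, and suppose that
$\Ent_\mu(e^{aF})\le R(a)\int e^{aF}d\mu$ for all $a>0$. Then
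\begin{equation}\label{herbst}
\log\int e^{a(F-\int Fd\mu)}d\mu\le a\int_0^aR(s)\,\frac{ds}{s^2}.
\end{equation}
Our inequalities extend by truncation to unbounded Lipschitz functions, so they may be
applied to $g=aF$.
\end{rem}

\section{Applications}\label{s3}

From now on $U(s)=\frac\la4s^4+\frac r2s^2$, with $\la>0$ and $r\in\R$. We introduce the
bubble diagram
\[
B_t=\e^d\sum_x\Big(\int\ph_0\ph_x\,d\mu^\Lambda_{t,0}\Big)^2
=L^{-d}\sum_p\widehat S_t(p)^2 .
\]
Here $p$ runs over the dual torus, and $\widehat S_t(p)\in[0,\chi_t]$ are the eigenvalues
of $S_t$. By Griffiths, $B_t$ is nonincreasing. Let $\omega(p)\ge4|p|^2/\pi^2$ be the
eigenvalues of $-\Delta$. When $L/\e$ is even, the infrared bound \cite{FSS} states that
\begin{equation}\label{ir}
\widehat S_t(p)\le1/\omega(p)\qquad\text{for }p\ne0 .
\end{equation}

\subsection{The magnetization of $\ph^4$ measures}

To verify \eqref{adm} we need a cubic equation of state, with constants that do not depend
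on $r$, $\e$ or $L$. Part (i) below is a skeleton inequality of \cite{BFSo}. Part (ii) is a
form of the mean-field bound. For high-dimensional lattice models, an upper bound like
(iii) goes back to Aizenman and Fern\'andez \cite{AF}, whose extrapolation principle we
use. We give a complete proof, since we need the bound in the continuum scaling as well.

\begin{prop}\label{eos}
\begin{itemize}
\item[\rm(i)] For all $t\ge0$, $\frac d{dt}\chi_t^{-1}\ge1-3\la B_t$.
\item[\rm(ii)] If $a>0$ and $\la a^2\chi^3\ge1$, then $M(a)\ge e^{-1}(a/\la)^{1/3}$.
\item[\rm(iii)] If $t_1\ge0$ and $\la B_{t_1}\le1/150$, then $M(a)\le b$ whenever $b>0$ and
$0\le a\le\frac\la4b^3-t_1b$. In particular \eqref{adm} holds with
$b_t=2\sqrt{(16t+t_1)/\la}$.
\end{itemize}
\end{prop}

The proof rests on a first order expansion with controlled errors.

\begin{lem}\label{first}
Let $a>0$, $\beta=\la B_0$ and $\eta=\la a^2\chi^3$. Then
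\begin{equation}\label{exp1}
e^{-\eta}\le\frac{M(a)}{a\chi}\le1-\eta+3\eta^2+9\beta\eta,
\qquad\qquad-\frac{d\chi_t}{dt}\Big|_{t=0}\ge\chi^2(1-3\beta).
\end{equation}
\end{lem}

\begin{proof}
The substitution $\ph=\e^{-d/2}\ph'$ turns our scalar product into the standard one. It
changes $\la$ and $a$, but leaves $\chi_t$, $\beta$, $\eta$ and $M(a)/a$ unchanged. So we
work with the standard scalar product. Write
\[
G=S_0,\qquad B=B_0,\qquad m=M(a),\qquad \bar m=a\chi\ge m .
\]

\emph{Step 1: random walks.}
For $\tau\in[0,\infty)^\Lambda$ let
\[
Z_a(\tau)=\int\exp\Big(-V(\ph)+a\sum_x\ph_x
-\sum_x\big(\la\tau_x\ph_x^2+\la\tau_x^2+r\tau_x\big)\Big)d\ph .
\]
This amounts to replacing $\ph_x^2$ by $\ph_x^2+2\tau_x$ in $U$. Let $\av{\cdot}_{a,\tau}$
be the corresponding expectation, and $m_x(a,\tau)=\av{\ph_x}_{a,\tau}$.

Let $P_x$ be the law of the walk with generator $\Delta$ started at $x$. For a path stopped
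at time $T$, denote by $y$ its endpoint and by $\ell$ its vector of local times, so that
$\sum_z\ell_z=T$. Define the following measure on stopped paths:
\[
d\rho^x_{a,\tau}=\frac{Z_a(\tau+\ell)}{Z_a(\tau)}\,dP_x\,dT .
\]
The random walk representation \cite{BFSp} states that, for a polynomial $F$,
\begin{equation}\label{rw}
\av{\ph_xF}_{a,\tau}=\int\av{\partial_yF+aF}_{a,\tau+\ell}\,d\rho^x_{a,\tau}.
\end{equation}
To see this, put $\Phi(x,\tau)=Z_a(\tau)\av{\ph_xF}_{a,\tau}$. Integration by parts in
$\ph_x$ gives $(\Delta+\partial_{\tau_x})\Phi=-Z_a(\tau)\av{\partial_xF+aF}_{a,\tau}$, and
\eqref{rw} is Dynkin's formula. In particular
\[
m_x(a,\tau)=a\int d\rho^x_{a,\tau},\qquad
\rho^x_{0,\tau}(y=z)=\av{\ph_x\ph_z}_{0,\tau}\le G_{xz}.
\]

Cut a path at a time when it visits $z$. If the first piece has local times $\ell'$, the
Markov property shows that the second piece has weight $\rho^z_{0,\tau+\ell'}$. Cutting
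once or twice, we find
\[
\int\ell_z1_{\{y=z'\}}\,d\rho^x_{0,\tau}\le G_{xz}G_{zz'},\qquad
\int\ell_z\ell_{z'}\,d\rho^x_{0,\tau}\le(G_{xz}+G_{xz'})G_{zz'}\,\chi .
\]
Summation gives, with $\rho=\rho^x_{0,\tau}$,
\begin{equation}\label{diag}
\begin{gathered}
\int T\,d\rho\le\chi^2,\qquad\int T^2d\rho\le2\chi^3,\qquad
\int T1_{\{y=x\}}\,d\rho\le B,\\
\int(G\ell)_x\,d\rho\le B\chi,\qquad\int(G\ell)_y\,d\rho\le B\chi,\qquad
\int(\ell,G\ell)\,d\rho\le2B\chi^2 .
\end{gathered}
\end{equation}

\emph{Step 2: correlation inequalities.}
Denote covariances by a semicolon. By GHS and Griffiths,
\begin{equation}\label{ghs}
0\le\av{\ph_x;\ph_z^2}_{a,\tau}\le2m_z(a,\tau)\av{\ph_x;\ph_z}_{a,\tau}\le2mG_{xz}.
\end{equation}
Since $\partial_{\tau_z}m_x=-\la\av{\ph_x;\ph_z^2}$, it follows that
\begin{equation}\label{mdrop}
m_x(a,\tau+\ell)\ge m_x(a,\tau)-2\la m(G\ell)_x .
\end{equation}
Let $E_x(\tau)=\av{\ph_x^2}_{a,\tau}-\av{\ph_x^2}_{0,\tau}$. By Griffiths and GHS,
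$0\le E_x(\tau)\le m_x(a,\tau)^2\le m^2$. Since
$\partial_{\tau_x}\log(Z_0/Z_a)=\la E_x$, we have
\begin{equation}\label{X}
d\rho^x_{a,\tau}=e^{-X}d\rho^x_{0,\tau},\qquad
X=\la\int_0^1\sum_z\ell_zE_z(\tau+s\ell)\,ds\in[0,\la m^2T].
\end{equation}

\emph{Step 3: a lower bound on $E_x$.}
Take $F=\ph_x$ in \eqref{rw}. By \eqref{mdrop}, \eqref{X} and \eqref{diag},
\begin{align*}
\av{\ph_x^2}_{a,\tau}&=\int\big(1_{\{y=x\}}+a\,m_x(a,\tau+\ell)\big)\,d\rho^x_{a,\tau}\\
&\ge\av{\ph_x^2}_{0,\tau}-\la m^2B+m_x(a,\tau)^2-2\la m\,a\chi B .
\end{align*}
Also $m_x(a,\tau)^2\ge m^2+2m(m_x(a,\tau)-m)\ge m^2-4\la m^2(G\tau)_x$ by \eqref{mdrop}.
Hence
\begin{equation}\label{Elow}
E_x(\tau)\ge m^2-3\beta\bar m^2-4\la\bar m^2(G\tau)_x .
\end{equation}
By translation invariance,
\[
-\frac{d\chi_t}{dt}\Big|_{t=0}=\frac12\Big\langle\ph_x^2;\Big(\sum_z\ph_z\Big)^2
\Big\rangle_{0,0}=\lim_{a\to0}\frac{E_x(0)}{a^2}.
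\]
So \eqref{Elow} proves the last assertion of \eqref{exp1}.

\emph{Step 4: the magnetization.}
Now take $\tau=0$ and $\rho=\rho^x_{0,0}$, a measure of total mass $\chi$. Let
\[
\zeta=\frac m{a\chi}=\frac1\chi\int e^{-X}d\rho\le1 .
\]
Jensen's inequality, \eqref{X} and \eqref{diag} give $\zeta\ge e^{-\la m^2\chi}\ge
e^{-\eta}$.

For the upper bound, divide \eqref{mdrop} by $a$ and let $a\to0$. This gives
$\sum_{z'}\av{\ph_z\ph_{z'}}_{0,\ell}\ge\chi(1-2\la(G\ell)_z)$. Cutting the path once, and
using \eqref{diag},
\[
\int T\,d\rho=\int\sum_{z'}\av{\ph_y\ph_{z'}}_{0,\ell}\,d\rho\ge\chi^2(1-2\beta).
\]
By \eqref{Elow} and \eqref{X},
$X\ge\la m^2T-3\beta\la\bar m^2T-2\la^2\bar m^2(\ell,G\ell)$. With \eqref{diag} we deduce
\[
\frac1\chi\int X\,d\rho\ge\eta\zeta^2(1-2\beta)-7\beta\eta\ge\eta\zeta^2-9\beta\eta,
\qquad\frac1{2\chi}\int X^2d\rho\le\eta^2 .
\]
Since $e^{-X}\le1-X+X^2/2$ and $\zeta^2\ge1-2\eta$, the upper bound in \eqref{exp1}
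follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{eos}]
The lemma holds for every $r$, so we may apply it with $r+t$ in place of $r$. This gives
(i). For (ii), note that $\chi_t$ is continuous and tends to $0$. Choose $t$ with
$\la a^2\chi_t^3=1$. Then $M(a)\ge M_t(a)\ge a\chi_t/e=e^{-1}(a/\la)^{1/3}$.

For (iii), fix $b>0$, and let $a_t$ be the field for which $M_t(a_t)=b$. The middle
inequality of \eqref{ghs} gives $-\partial_tM_t\le M_t\,\partial_aM_t$. Hence
$\frac d{dt}a_t\le b$, so that
\[
a_0/b\ge a_t/b-t\qquad\text{for all }t\ge0 .
\]
We must show that $a_0/b\ge\la b^2/4-t_1$. If $\chi_{t_1}^{-1}\ge12\la b^2$, this follows
from $a_{t_1}/b\ge\chi_{t_1}^{-1}$.

Otherwise choose $t>t_1$ with $\chi_t^{-1}=12\la b^2$, and let $a=b/\chi_t$. For this mass
and this field, $\eta=1/12$ and $\beta\le1/150$. So \eqref{exp1} gives
$M_t(a)\le\frac{23}{24}\chi_ta<b$. Thus $a_t>a$, and by concavity
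$b=M_t(a_t)\le\frac{23}{24}\chi_ta_t$. On the other hand, (i) gives
$t-t_1\le\frac{50}{49}\chi_t^{-1}$. Therefore
\[
\frac{a_0}b\ge\Big(\frac{24}{23}-\frac{50}{49}\Big)12\la b^2-t_1\ge\frac{\la b^2}4-t_1 .
\qedhere
\]
\end{proof}

\subsection{Application to the $\ph^4_2$ and $\ph^4_3$ measures}

Let $d\in\{2,3\}$, $\la>0$ and $\varrho\in\R$. As in \cite{BD}, the renormalized model is
given by
\begin{equation}\label{ct}
r=\varrho-3\la\,C_\e(0)+6\la^2\|C_\e\|_3^3,
\end{equation}
where $C_\e$ is the kernel of $(1-\Delta)^{-1}$ for our scalar product. Note that
$r\to-\infty$ as $\e\to0$.

We use one estimate from \cite{BD}, their Proposition~4.1 (their parameter $t$ is our
$1/t$). It gives constants $t_0$ and $C_0$, depending only on $d$, $\la$ and $\varrho$,
such that for all $\e$ and all $L\ge1$,
\begin{equation}\label{bd41}
\int_{t_0}^\infty\Big|\chi_t-\frac1{1+t}\Big|\,dt\le C_0 .
\end{equation}
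Let $\A$ be the classical action from \eqref{i1}, and
$\A^*(\theta)=\sup_w\{(\theta,w)-\A(w)\}$. The transform of a sum is an infimal
convolution, so
\begin{equation}\label{Astar}
\A^*(\theta)=\inf_{\theta=\theta'+\theta''}
\Big\{\tfrac12\big(\theta',(1-\Delta)^{-1}\theta'\big)
+\tfrac34\|\theta''\|_{4/3}^{4/3}\Big\}.
\end{equation}

\begin{thm}\label{cont}
Let $d\in\{2,3\}$, $\la>0$, $\varrho\in\R$ and $\bar\chi<\infty$. There is
$C=C(d,\la,\varrho,\bar\chi)$ with the following property. Assume that $L\ge1$, that $L/\e$
is even, that $r$ is given by \eqref{ct}, and that $\chi\le\bar\chi$. Then for every
$\Omega\subset\Lambda$, every field $h$ and every bounded Lipschitz function $g$, the
measure $\mu=\mu^\Omega_{0,h}$ satisfies
\[
\Ent_\mu(e^g)\le C\int\A^*(|\nabla g|)\,e^gd\mu .
\]
\end{thm}

\begin{proof}
All constants below depend only on $d$, $\la$, $\varrho$ and $\bar\chi$. Since $\chi_t$ is
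nonincreasing, \eqref{bd41} gives $\log\kappa\le t_0\bar\chi+C_0$, and
\[
t\chi_t\le\int_0^t\chi_s\,ds\le\log\kappa+\log(1+t).
\]
So $\chi_t\to0$ uniformly in $\e$ and $L$. By \eqref{ir}, and because $d<4$ and $L\ge1$,
\[
B_t\le\chi_t^2+C\int_{\R^d}\min(\chi_t,|p|^{-2})^2dp\le\chi_t^2+C\chi_t^{2-d/2}.
\]
Hence $\la B_{t_1}\le1/150$ for a constant $t_1$. By Proposition~\ref{eos}(iii),
\eqref{adm} holds with $b_t=c_0\sqrt{1+t}$. Corollary~\ref{power} with $p=4$ then gives
\begin{equation}\label{h1}
\HH(\theta'')\le C\|\theta''\|_{4/3}^{4/3}\qquad\text{for all }\theta''\in\R^\Lambda .
\end{equation}

Next fix $p$ and write $\omega=\omega(p)$. The eigenvalues of $J_t$ satisfy
$0\le\widehat J_t(p)\le j_t\le\kappa/(1+t)$. For $t\le\omega$, \eqref{J} and \eqref{ir}
give the better bound
\[
\widehat J_t(p)=\widehat J_\omega(p)\exp\Big(\int_t^\omega\widehat S_s(p)\,ds\Big)
\le\frac{e\kappa}{1+\omega}.
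\]
So $\int_0^\infty\widehat J_t(p)^2dt\le2e^2\kappa^2/(1+\omega)$, and for all
$\theta'\in\R^\Lambda$
\begin{equation}\label{h2}
\HH(\theta')\le\int_0^\infty\|J_t\theta'\|^2dt
\le2e^2\kappa^2\big(\theta',(1-\Delta)^{-1}\theta'\big).
\end{equation}
By convexity and $\psi_k(2s)\le4\psi_k(s)$, we have
$\HH(\theta'+\theta'')\le2\HH(\theta')+2\HH(\theta'')$. Now \eqref{h1}, \eqref{h2} and
\eqref{Astar} show that $\HH\le C\A^*$, and Theorem~\ref{main} concludes the proof.
\end{proof}

\begin{rem}
\begin{itemize}
\item Since $\A^*(|\theta|)\le\frac12\|\theta\|^2$, the theorem contains \eqref{bd}. It
therefore implies a Poincar\'e inequality, so the assumption on $\chi$ is necessary. This
assumption holds uniformly in $L$ in the whole high temperature phase. For fixed $L$ it
holds for all $\la$ and $\varrho$; see \cite[Section~1]{BD}.
\item Taking $\theta'=0$ in \eqref{Astar} gives
\begin{equation}\label{l43}
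\Ent_\mu(e^g)\le C_1\int\|\nabla g\|_{4/3}^{4/3}\,e^gd\mu .
\end{equation}
Let $g$ be a smooth bounded function, with bounded gradient, of finitely many averages
$(f_i,\ph)$, where the $f_i$ are smooth with compact support. Then the integrands in
\eqref{l43} are bounded and continuous, and converge uniformly as $\e\to0$. So \eqref{l43}
holds for such $g$ under every weak limit of these measures, in finite or infinite volume.
\end{itemize}
\end{rem}

\begin{cor}\label{conc}
Under the assumptions of Theorem~\ref{cont}, there is $c=c(d,\la,\varrho,\bar\chi)>0$ such
that the following two statements hold.
\begin{itemize}
\item[\rm(i)] If $|F(\ph)-F(\ph')|\le\|\ph-\ph'\|_4$ for all $\ph,\ph'$, then
$\mu\big(F\ge\int Fd\mu+\rho\big)\le e^{-c\rho^4}$ for all $\rho\ge0$.
\item[\rm(ii)] For every probability density $f$ with respect to $\mu$,
\[
c\,\inf_\pi\int\|\ph-\ph'\|_4^4\,d\pi\le\Ent_\mu(f),
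\]
where $\pi$ runs over the couplings of $f\mu$ and $\mu$.
\end{itemize}
\end{cor}

\begin{proof}
In (i) we have $\|\nabla F\|_{4/3}\le1$. By \eqref{l43} and \eqref{herbst}, the logarithmic
Laplace transform of $F-\int Fd\mu$ at $a>0$ is at most $3C_1a^{4/3}$. Markov's inequality
gives the claim.

For (ii) we follow \cite{BGL}. Let $F$ be bounded and Lipschitz, and let
\[
Q_sF(\ph)=\inf_{\ph'}\Big\{F(\ph')+\frac{\|\ph-\ph'\|_4^4}{4s^3}\Big\}.
\]
Then $\partial_sQ_sF=-\frac34\|\nabla Q_sF\|_{4/3}^{4/3}$ almost everywhere. Put
$\gamma(s)=(s/4C_1)^3$, so that $C_1\gamma'\gamma^{4/3}=\frac34\gamma^2$. By \eqref{l43},
the function $s\mapsto\gamma(s)^{-1}\log\int e^{\gamma(s)Q_sF}d\mu$ is nonincreasing. Hence
$\int e^{\gamma(1)Q_1F}d\mu\le e^{\gamma(1)\int Fd\mu}$, which is the dual form of (ii).
\end{proof}

\subsection{Application to the critical point}

We now take $\e=1$ and $d\ge5$. Write $\chi(L,r)$ for the susceptibility of the torus of
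even side $L$. The critical point is
\[
r_c(\la)=\inf\Big\{r:\ \sup_L\chi(L,r)<\infty\Big\},
\]
and it is finite by \cite{FSS}. The measures $\mu^\Omega_{0,h}$ are defined in the same way
for finite $\Omega\subset\Z^d$. As $h$ varies, they include the finite volume Gibbs
measures with all boundary conditions.

\begin{thm}\label{crit}
Let $d\ge5$ and $1<q<4/3$. There is $\la_0=\la_0(d,q)>0$ such that, for $0<\la\le\la_0$,
the following holds with a constant $C=C(d,q,\la)$. Assume that either
\begin{itemize}
\item[\rm(a)] $\Omega$ is a finite subset of $\Z^d$ and $r\ge r_c(\la)$, or
\item[\rm(b)] $\Omega$ is a subset of a torus of even side $L$, and $\chi(L,r)\le L^{d/2}$.
\end{itemize}
Then for every field $h$ and every bounded Lipschitz function $g$, the measure
$\mu=\mu^\Omega_{0,h}$ satisfies
\begin{equation}\label{critineq}
\Ent_\mu(e^g)\le C\int\sum_{x\in\Omega}\big(|\partial_xg|^q+|\partial_xg|^{4/3}\big)e^gd\mu .
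\end{equation}
\end{thm}

\begin{proof}
We start with case (b). By \eqref{ir},
\[
B_0\le L^{-d}\chi^2+L^{-d}\sum_{p\ne0}\omega(p)^{-2}\le\bar B,
\]
where $\bar B$ depends only on $d\ge5$. Let $D=2/q-1/2$, so that $1<D<3/2$. Choose $\la_0$
such that
\[
\la_0\bar B\le\frac1{150},\qquad1-3\la_0\bar B\ge\frac1D,\qquad
3\la_0(\bar B+D^2)\le\frac12 .
\]
Proposition~\ref{eos}(iii) with $t_1=0$ shows that \eqref{adm} holds with
$b_t=8\sqrt{t/\la}$.

Proposition~\ref{eos}(i) gives $\chi_t\le D/t$ for all $t>0$. The two-point function is
nonnegative, so $B_t\le\chi_t^2\le D^2/t^2$. Hence $3\la\int_0^\infty B_t\,dt\le1/2$, and a
second use of Proposition~\ref{eos}(i) gives $\chi_t^{-1}\ge t-1/2$. By \eqref{J},
\[
j_t\le2t^{-1}\quad\text{for }t\ge1,\qquad j_t\le2t^{-D}\quad\text{for }t\le1 .
\]
Insert these bounds in \eqref{local}, and apply \eqref{scal} with $\alpha=1/2$, once with
$D$ and once with $1$ in place of $D$. The resulting exponents are $2/(D+\frac12)=q$ and
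$4/3$. Theorem~\ref{main} gives \eqref{critineq}.

In case (a), suppose first that $r>r_c$. Then $\Omega$ embeds in every large torus, and
$\chi(L,r)\le L^{d/2}$ for large $L$. So case (b) applies. For fixed $\Omega$ and $h$, the
measure $\mu$ is continuous in $r$ in total variation. Since $C$ does not depend on $r$,
the inequality passes to the limit $r\downarrow r_c$.
\end{proof}

\begin{rem}
Let $\mu$ be an extremal Gibbs measure on $\Z^d$ with $r\ge r_c$, and let $g$ depend on
finitely many spins. Average \eqref{critineq} over the boundary condition and let
$\Omega\uparrow\Z^d$. By tail triviality and backward martingale convergence,
\eqref{critineq} holds for $\mu$ itself.
\end{rem}

\begin{rem}\label{sharp}
The exponent $4/3$ is the natural limit in both theorems. Suppose that
\[
\Ent_\mu(e^g)\le\int\e^d\sum_xH(|\nabla g|_x)\,e^gd\mu
\]
for $\mu=\mu^\Lambda_{0,0}$, where $H$ is nondecreasing and $H(0)=0$. Take $F=(\one,\ph)$
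in \eqref{herbst}. By concavity of $M$,
$\log\int e^{aF}d\mu=L^d\int_0^aM\ge L^daM(a)/2$. Proposition~\ref{eos}(ii) then gives
\[
\int_0^aH(s)\,\frac{ds}{s^2}\ge\frac1{2e}\Big(\frac a\la\Big)^{1/3}
\qquad\text{whenever }\la a^2\chi^3\ge1 .
\]
So in Theorem~\ref{cont} the cost cannot be quadratic at $0$ and $o(s^{4/3})$ at infinity.
In Theorem~\ref{crit}(b) the susceptibility is unbounded, so the cost cannot be
$o(s^{4/3})$ at $0$. In particular \eqref{critineq} cannot hold there with a cost of order
$|s|^q$ near $0$ for any $q>4/3$.
\end{rem}

Finally we consider the Langevin dynamics $d\ph_t=(h-\nabla V(\ph_t))\,dt+\sqrt2\,dW_t$ on
$\R^\Omega$, which is reversible for $\mu$. Let $f_t$ be the density of $\ph_t$ with
respect to $\mu$, and let $|\Omega|$ be the number of sites.

\begin{cor}\label{dyn}
Under the assumptions of Theorem~\ref{crit}, there is $C=C(d,q,\la)$ such that for every
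initial law and every $t\ge1$,
\[
\frac{\Ent_\mu(f_t)}{|\Omega|}\le C\,t^{-\frac q{2-q}},\qquad
\frac1{|\Omega|}\sum_{x\in\Omega}\Big|\int\ph_x\,f_t\,d\mu-\int\ph_x\,d\mu\Big|
\le C\,t^{-\frac{q-1}{2-q}} .
\]
\end{cor}

\begin{proof}
Assume first that $f_0$ is smooth, positive and constant outside a compact set. The Hessian
of $V$ is bounded below, so $\log f_t$ is bounded and Lipschitz. Let
\[
\mathsf h(t)=\frac{\Ent_\mu(f_t)}{|\Omega|},\qquad
\mathsf i(t)=-\mathsf h'(t)=\frac1{|\Omega|}\int\|\nabla\log f_t\|^2f_t\,d\mu .
\]
By \eqref{critineq} and H\"older's inequality,
$\mathsf h\le C(\mathsf i^{q/2}+\mathsf i^{2/3})$. Thus
$\mathsf h'\le-c\min(\mathsf h^{2/q},\mathsf h^{3/2})$, which integrates to
\[
\mathsf h(t)\le C\big(t^{-2}+t^{-q/(2-q)}\big).
\]
This bound does not depend on $f_0$. It extends to every initial law by weak approximation,
the Feller property and the lower semicontinuity of the entropy. This proves the first
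estimate.

For the second, let $F=\sum_x\pm\ph_x$ with arbitrary signs, and let $0<a\le1$. The entropy
inequality, \eqref{critineq} and \eqref{herbst} give
\[
a\Big(\int Ff_t\,d\mu-\int F\,d\mu\Big)\le|\Omega|\big(\mathsf h(t)+Ca^q\big).
\]
Take $a=t^{-1/(2-q)}$ and choose the signs.
\end{proof}

\begin{rem}
As $q\uparrow4/3$, the two exponents tend to $2$ and $1/2$. These are the values predicted
by the mean-field equation $\dot m=-\la m^3$. For the renormalized models of
Theorem~\ref{cont}, the same proof with \eqref{l43} bounds the entropy per unit volume by
$Ct^{-2}$, uniformly in $\e$ and in the initial law. For the role of finite time entropy
bounds, and for the ergodicity of the continuum dynamics in infinite volume, see
\cite{BDW,Erg}. We leave open whether \eqref{critineq} holds with $q=4/3$, and whether the
coupling needs to be small.
\end{rem}

\end{document}
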